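\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

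\title[Reacting Boussinesq flows with two controls]{Global control of reacting Boussinesq flows with distinct diffusivities by two scalar controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a viscous incompressible fluid in a smooth bounded domain of dimension two or three, with no-slip walls. It carries any number of scalars (temperature, concentrations) that diffuse, react and exert buoyancy. The controls act in an arbitrary open subset: a force of fixed direction, and signed sources that enter the scalar equations through a constant matrix $B$. Assume that $B$ and the diagonal diffusion matrix satisfy the Kalman rank condition. We prove global approximate controllability in any time for all locally Lipschitz reaction and buoyancy laws, and global exact controllability to trajectories in any time for all real-analytic laws. No growth condition is needed, and the rank condition cannot be dropped. When the diffusivities are pairwise distinct, two scalar controls suffice, whatever the number of species.
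\end{abstract}

\maketitle

\section{Introduction}

Let $\Om\subset\R^N$, $N=2$ or $3$, be a bounded connected open set with $C^\infty$ boundary. Fix a nonempty open set $\cO\subset\Om$ and a time $T>0$. The letters $C$ and $c$ stand for positive constants that may change from line to line.

The subject of this paper is the system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=F(u)+v1_\cO\,e,\quad \nabla\cdot y=0&\text{in }\Om\times(0,T),\\[2pt]
u_t-D\Delta u+(y\cdot\nabla)u=f(u)+Bw1_\cO&\text{in }\Om\times(0,T),\\[2pt]
y=0,\quad u=0&\text{on }\partial\Om\times(0,T),\\[2pt]
(y,u)(\cdot,0)=U_0&\text{in }\Om.
\end{array}\right.
\end{equation}
The velocity and the pressure are $y$ and $p$. The vector $u=(u_1,\dots,u_n)$ collects the temperature and the concentrations. The viscosity is $\nu>0$, and $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_j>0$. The maps $F:\R^n\to\R^N$ and $f:\R^n\to\R^n$ describe buoyancy and reactions. The controls are a scalar function $v$, the intensity of a force along a given unit vector $e$, and an $\R^r$-valued function $w$, which acts through a constant $n\times r$ matrix $B$. For $r=1$, one may think of a device that injects or withdraws a mixture of fixed composition. No sign constraint is imposed on controls or states.

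The state $U=(y,u)$ will belong to
\[
\X=L^6_\sigma(\Om)\times C_0(\Om)^n .
\]
Here $L^q_\sigma$ is the space of divergence-free $L^q$ fields tangent to $\partial\Om$, and $C_0(\Om)$ is the space of continuous functions on $\overline\Om$ that vanish on $\partial\Om$. Solutions are mild solutions, continuous with values in $\X$. They are unique and exist for a short time, but they may blow up. A \emph{trajectory} is a solution $\overline U=(\overline y,\overline u)\in C([0,T];\X)$ with $v=0$ and $w=0$.

Our main assumption is
\begin{equation}\label{kalman}
\operatorname{rank}\,[\,B\,|\,DB\,|\cdots|\,D^{n-1}B\,]=n .
\end{equation}
It involves neither $f$ nor $F$. The least $r$ for which some $B$ satisfies \eqref{kalman} is the largest multiplicity of an eigenvalue of $D$. If the $d_j$ are pairwise distinct, any single column with nonzero entries will do.

The first result concerns approximate controllability.

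\begin{theorem}\label{T1}
Assume \eqref{kalman}, and let $F$ and $f$ be locally Lipschitz. For any $U_0,U_1\in\X$ and $\eta>0$, there are controls $(v,w)\in C_c^\infty(\cO\times(0,T))^{1+r}$ such that the solution of \eqref{sys} exists on $[0,T]$ and $\|U(T)-U_1\|_\X<\eta$.
\end{theorem}

For the second and main result, we assume that
\begin{equation}\label{analytic}
F\text{ and }f\text{ are real-analytic on }\R^n .
\end{equation}
This covers every mass-action reaction network, and also heat release of the form $e^{u_1}$.

\begin{theorem}\label{T2}
Assume \eqref{kalman} and \eqref{analytic}. For any $U_0\in\X$ and any trajectory $\overline U$, there are controls $(v,w)\in C_c^\infty(\cO\times(0,T))^{1+r}$ such that the solution of \eqref{sys} exists on $[0,T]$ and
\[
U(T)=\overline U(T).
\]
Conversely, if \eqref{kalman} fails, then this conclusion and that of Theorem~\ref{T1} are false for $F=0$, $f=0$.
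\end{theorem}

In the classical Boussinesq setting the force can be replaced by a heater. Write $u=(\theta,\mathbf c)$ with $\mathbf c\in\R^{n-1}$, and suppose that
\begin{equation}\label{heater}
F(\theta,\mathbf c)=\theta e+F_0(\mathbf c),\qquad f_2,\dots,f_n\text{ do not depend on }\theta,\qquad
B=\begin{pmatrix}1&0\\0&B'\end{pmatrix}.
\end{equation}

\begin{theorem}\label{T3}
Under \eqref{kalman}--\eqref{heater}, the controls in Theorems~\ref{T1} and~\ref{T2} can be chosen with $v\equiv0$. In particular, one heater and one injector suffice if $d_2,\dots,d_n$ are pairwise distinct.
\end{theorem}

The starting point of this work is the paper of Fern\'andez-Cara and Souza \cite{FCS}. For a temperature and one solute, each with its own control, they proved local exact controllability to trajectories with $N$ scalar controls. For $N=3$, linear buoyancy and $f=0$, they reduced this number to two under a geometric condition on $\cO$. In \cite[Section 6.3]{FCS} they considered three scalars with individual diffusivities and general $F$ and $f$, and asked whether two scalar controls could be enough under suitable assumptions. Theorem~\ref{T2} gives a positive answer for distinct diffusivities and analytic laws, with one force component and one source shared by the scalar equations. The answer is global and holds for any number of scalars. In smooth domains, Theorem~\ref{T3} removes both the smallness of the data and the geometric condition from \cite[Theorem 1.3]{FCS}.

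Other local results for fluids with few controls can be found in \cite{FGIP,Car,CL,HS}. For the Boussinesq system, global results were obtained with Navier slip conditions in \cite{CFLMS} and on the two-dimensional torus in \cite{NR}. For the Navier--Stokes equations alone, global controllability with no-slip walls was recently proved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}. The latter paper reaches every trajectory with one scalar control; see also \cite{HLZZ}.

Without the fluid, the analogues of our theorems are false for two reasons. First, a localized control cannot in general prevent blow-up when $f$ is superlinear \cite{FCZ}. Second, even for linear $f$, controllability requires a rank condition involving $f$ at each eigenvalue of the Laplacian \cite{ABDG}, and this does not follow from \eqref{kalman}. Stirring removes both obstructions. To our knowledge, Theorem~\ref{T2} is new even for $U_0$ close to $\overline U(0)$.

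The new mechanism is the following. A source oscillating at the diffusive scale excites each species with an amplitude and a phase lag determined by its diffusivity. Its correlation with a velocity wave is a mean flux, and under \eqref{kalman} the fluxes of all the species can be prescribed independently. Since the flux is bilinear, the velocity wave can be large and the scalar wave uniformly small. The reactions then hardly see the waves.

Several other ideas come from earlier work. Prescribing a Reynolds stress by waves is a device of convex integration \cite{DS}. It is used for control in \cite{HLZZ}, together with an iteration on shrinking time intervals that also appears in \cite{LLWZ}. Transport by the Stokes drift of oscillating potential flows, made small at the wall by a Kelvin transform, is due to \cite{HLZ}. We give an explicit, compactly supported version of it that needs no boundary layer expansion and keeps $u$ bounded. The successive enlargement of the set of available forces follows Agrachev and Sarychev \cite{AS}. No controllability theorem from these papers is used in the proofs.

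Section~\ref{S2} contains the wave construction. Theorems~\ref{T1}, \ref{T2} and~\ref{T3} are proved in Sections~\ref{S3}, \ref{S4} and~\ref{S5}. Section~\ref{S6} collects comments and open questions, and two auxiliary lemmas are proved in the Appendix.

\section{Some preliminary results}\label{S2}

We write $(\nabla y)_{ij}=\partial_jy_i$, $(a\otimes b)_{ij}=a_ib_j$ and $(\nabla\cdot R)_i=\sum_j\partial_jR_{ij}$. Throughout, $R$ denotes a symmetric $N\times N$ matrix field (a stress) and $Q$ an $n\times N$ matrix field (a flux).

\subsection{Mild solutions}
Let $P$ be the Leray projector, $A=-\nu P\Delta$ the Stokes operator and $\bA=(-A,D\Delta)$. The operator $\bA$ generates an analytic semigroup on $\X$. In a source term $G=(g+\nabla\cdot R,\,h+\nabla\cdot Q)$, the projector $P$ is always understood to act on the first component. The usual smoothing estimates give, for bounded $t$,
\begin{equation}\label{smooth}
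\|e^{t\bA}G\|_\X\le Ct^{-3/4}\big(\|g\|_{L^3}+\|R\|_{L^3}+\|h\|_{L^6}+\|Q\|_{L^6}\big).
\end{equation}
Set $\cD G(t)=\int_0^te^{(t-s)\bA}G(s)\,ds$. By \eqref{smooth} and Ascoli's theorem, $\cD$ is compact from data that are $L^\infty$ in time, for these norms, to $C([0,T];\X)$. It sends weakly-$*$ null sequences to uniformly null sequences.

The nonlinearity
\[
\cN(U)=\big(F(u)-\nabla\cdot(y\otimes y),\ f(u)-\nabla\cdot(u\otimes y)\big)
\]
is Lipschitz on bounded subsets of $\X$ for the norms in \eqref{smooth}. System \eqref{sys} means $U=e^{t\bA}U_0+\cD\cN(U)+\cD(ve,Bw)$. A solution continues as long as it is bounded in $\X$. For $t>0$, free solutions are $C^1$ on $\overline\Om$. If $F$, $f$ and the controls are smooth, so is the solution for $t>0$.

The singular Gronwall lemma gives the following \emph{stability property}. Let $U=V+\cD\cN(U)$ on a compact interval, with $U$ and $V$ bounded and piecewise continuous. If $V'$ is uniformly close to $V$, then $U'=V'+\cD\cN(U')$ has a solution on the same interval, and $\sup\|U'-U\|_\X\le C\sup\|V'-V\|_\X$. The constants depend only on upper bounds for $\sup\|U\|_\X$ and for the length of the interval.

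Oscillating sources have a small effect. If $k\ne0$ is fixed, $\lambda\ge1$, and $a$ has compact support in $\Om$, then
\begin{equation}\label{oscest}
\sup_t\|\cD(ae^{i\lambda k\cdot x})\|_\X\le C\lambda^{-3/2}\sup_t\|a(\cdot,t)\|_{C^3}.
\end{equation}
Indeed, normalize the last norm to $1$ and put $a_1=-|k|^{-2}a-2i\lambda^{-1}|k|^{-4}k\cdot\nabla a$. Then $ae^{i\lambda k\cdot x}=\lambda^{-2}\Delta(a_1e^{i\lambda k\cdot x})+O(\lambda^{-2})$. By analyticity of the semigroup (and duality for the Stokes part), $\|e^{t\bA}(ae^{i\lambda k\cdot x})\|_\X\le C\min(1,\lambda^{-2}t^{-1})$. Integration in time gives \eqref{oscest}.

\subsection{Waves with prescribed stress and fluxes}

\begin{proposition}\label{waves}
Assume \eqref{kalman}. There are a finite set $\mathcal K\subset\R^N\setminus\{0\}$ and constants $C_0\ge1$, $c_0>0$ with the following property. Let $\chi\in C_c^\infty(\cO\times\R)$ with $0\le\chi\le1$, and let $R,Q$ be smooth and supported in $\{\chi=1\}$. Let $K\ge4$, let $H\ge1$ bound the $C^{K+3}$ norms of $\chi,R,Q$, and let $\lambda\ge M\ge C_0H$. Then there are smooth $v$, $w$, $q$ and $W=(\xi,z)$, supported in $\supp\chi$, such that $\nabla\cdot\xi=0$ and
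\begin{gather}
W=\osc,\qquad (v,w)=\lambda^2\osc,\qquad |\xi|\le CM,\qquad |z|\le CH/M,\label{w1}\\
\xi_t-\nu\Delta\xi+\nabla q=ve+\lambda\,\osc,\qquad z_t-D\Delta z=Bw+\lambda\,\osc,\label{w2}\\
\xi\otimes\xi=c_0M^2\chi^2I-R+\osc+O(M^4/\lambda),\qquad z\otimes\xi=-Q+\osc+O(M^4/\lambda).\label{w3}
\end{gather}
Here $\osc$ stands for a sum $\sum_{k\in\mathcal K}a_k(x,t)e^{i\lambda k\cdot x}$ with $\supp a_k\subset\supp\chi$ and $\|a_k(\cdot,t)\|_{C^K}\le CM^4$. Moreover, $\|(v,w)\|_{C^j}\le CM^4\lambda^{2j+2}$ for $j\le K$. The constants may depend on $K$, but not on $\chi,R,Q,H,M,\lambda$.
\end{proposition}

\begin{proof}
Take finitely many orthonormal bases of $\R^N$, containing no vector orthogonal to $e$, such that the matrices $m\otimes m$ formed from their vectors span the symmetric matrices. List these vectors as $m_l$, repeating each of them $n$ times, and attach the numbers $s_l=1,\dots,n$ to the $n$ copies. Then $\sum_lm_l\otimes m_l=c_0I$. Choose nonzero vectors $k_l\perp m_l$, of pairwise different lengths, with $e\in\operatorname{span}(m_l,k_l)$. Thus
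\begin{equation}\label{pol}
m_l-\frac{e}{e\cdot m_l}\in\R k_l .
\end{equation}
Let $\mathcal K$ consist of the nonzero vectors among $\pm k_l$ and $\pm k_l\pm k_{l'}$.

Put $B(s)=\Re(is+D)^{-1}B=D(s^2+D^2)^{-1}B$. The ranges of $B(1),\dots,B(n)$ span $\R^n$. To see this, let $a$ be orthogonal to all of them, and decompose it as $a=\sum_da_d$ along the eigenspaces of $D$. Then
\[
\sum_d\frac{d}{s^2+d^2}\,B^Ta_d=0\qquad(s=1,\dots,n).
\]
Square Cauchy matrices are invertible, so $B^Ta_d=0$ for every $d$. Hence $a_d$ is orthogonal to the range of each $D^jB$, and $a_d=0$ by \eqref{kalman}.

Consequently there are linear maps $\alpha_l$ and $\gamma_l$, with values in $\R$ and $\R^r$, such that for all $R$ and $Q$
\[
R=\sum_l\alpha_l(R)\,m_l\otimes m_l,\qquad Q=\sum_l\big(B(s_l)\gamma_l(Q)\big)\otimes m_l .
\]
Set
\[
\mu_l=\big(2M^2-2\alpha_l(R)\big)^{1/2},\quad a_l=\chi\mu_l,\quad b_l=-\frac{2\gamma_l(Q)}{\mu_l},\quad
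\vartheta_l=\lambda k_l\cdot x+\lambda^2|k_l|^2s_lt .
\]
If $C_0$ is large, then $M\le\mu_l\le2M$, $\|a_l\|_{C^{K+3}}\le CM^2$ and $\|b_l\|_{C^{K+3}}\le CH/M$. Define
\begin{align*}
\xi&=\sum_l\nabla\cdot\Big(\frac{a_l\sin\vartheta_l}{\lambda|k_l|^2}(m_l\otimes k_l-k_l\otimes m_l)\Big),&
v&=\lambda^2\sum_l\frac{|k_l|^2a_l}{e\cdot m_l}\Re\big[(is_l+\nu)e^{i\vartheta_l}\big],\\
z&=\sum_l\Re\big[(is_l+D)^{-1}Bb_l\,e^{i\vartheta_l}\big],&
w&=\lambda^2\sum_l|k_l|^2b_l\cos\vartheta_l .
\end{align*}
Then $\nabla\cdot\xi=0$ and $\xi=\sum_la_lm_l\cos\vartheta_l+O(M^2/\lambda)$. This gives \eqref{w1} and the bound on the controls. In \eqref{w2}, the terms of order $\lambda^2$ in the equation for $z$ agree. By \eqref{pol}, those in the equation for $\xi$ agree up to multiples of $\lambda^2a_lk_le^{\pm i\vartheta_l}$, which are gradients up to $\lambda\,\osc$.

Finally, $k_l\pm k_{l'}\ne0$ for $l\ne l'$. So, up to $O(M^4/\lambda)$, the nonoscillating parts of $\xi\otimes\xi$ and $z\otimes\xi$ are
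\[
\tfrac12\sum_la_l^2\,m_l\otimes m_l=c_0M^2\chi^2I-R,\qquad
\tfrac12\sum_la_l\big(B(s_l)b_l\big)\otimes m_l=-Q.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{S3}

Let $\dd(U,U')$ be the infimum of the $t>0$ with the following property: for every $\eta>0$, some control in $C_c^\infty(\cO\times(0,t'))$, with $t'\le t$, steers $U$ in time $t'$ to within $\eta$ of $U'$. By concatenation and stability, $\dd$ satisfies the triangle inequality. It is also lower semicontinuous in $U'$. Hence
\[
\cG=\{G\in\X:\ \dd(U,U+sG)=0\ \text{ for all }U\in\X,\ s\in\R\}
\]
is a closed subspace of $\X$. We will show that $\cG=\X$.

\begin{lemma}\label{split}
If $G\in C([0,t];\cG)$ and $U=e^{\cdot\bA}U_0+\cD\cN(U)+\cD G$ on $[0,t]$, then $\dd(U_0,U(t))\le t$.
\end{lemma}

\begin{proof}
Put $t_i=it/k$, $1\le i\le k$. The Riemann sums $\frac tk\sum_{t_i\le s}e^{(s-t_i)\bA}G(t_i)$ converge uniformly to $\cD G(s)$. By stability, the corresponding solutions converge to $U$. Each of them consists of free arcs of total duration $t$, separated by jumps that belong to $\cG$.
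\end{proof}

Call an open set $\omega\subset\Om$ \emph{active} if $(P\nabla\cdot R,\nabla\cdot Q)\in\cG$ for all $R,Q\in C_c^\infty(\omega)$. By a partition of unity, any union of active sets is active.

\begin{lemma}\label{Oactive}
The set $\cO$ is active.
\end{lemma}

\begin{proof}
First let $R,Q\in C_c^\infty(\cO\times(0,t))$, and suppose that
\[
U^\flat=e^{\cdot\bA}U_0+\cD\cN(U^\flat)+\cD(\nabla\cdot R,\nabla\cdot Q)\quad\text{on }[0,t].
\]
We claim that $\dd(U_0,U^\flat(t))\le t$. Apply Proposition~\ref{waves} with $K=4$ and $\supp\chi\subset\cO\times(0,t)$. Fix $M$ and let $\lambda\to\infty$. Let $U$ be the solution with controls $(v,w)$, and put $V=U-W$. Let $[0,t_\lambda]\subset[0,t]$ be the largest interval on which $\|V-U^\flat\|_\X\le1$. On it, \eqref{w2} and \eqref{oscest} give
\[
V=e^{\cdot\bA}U_0+\cD\big(1_{(0,t_\lambda)}\cN(V+W)\big)+o(1).
\]
The first two terms on the right range in a compact subset of $C([0,t];\X)$. Since $W$ is bounded and tends weakly to zero, the products of components of $V$ and $W$, multiplied by $1_{(0,t_\lambda)}$, tend weakly-$*$ to zero. Their contribution is therefore $o(1)$. The products of $W$ with itself are given by \eqref{w3}, where the multiple of $I$ only changes the pressure. Finally, adding $z$ to the arguments of $F$ and $f$ changes their values by $O(H/M)$. Thus
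\[
V-U^\flat=\cD\big(\cN(V)-\cN(U^\flat)\big)+O(H/M)+o(1)\quad\text{on }[0,t_\lambda].
\]
Gronwall's lemma gives $\|V-U^\flat\|_\X\le CH/M+o(1)$, with $C$ independent of $M$. Taking first $M$ and then $\lambda$ large, we get $t_\lambda=t$. Since $W(t)=0$, the claim follows.

Now take $(R,Q)=\rho(s)(R_0,Q_0)(x)$, where $\rho\in C_c^\infty(0,t)$ is nonnegative with integral $1$. Put $G=(P\nabla\cdot R_0,\nabla\cdot Q_0)$. As $t\to0$, $\cD(\rho G)$ stays bounded and its value at $t$ tends to $G$. So $U^\flat$ exists for small $t$, and $U^\flat(t)\to U_0+G$.
\end{proof}

To enlarge an active set we use flows that are almost potential outside a ball. A \emph{rigid motion} is a field $a+\mathsf Mx$ with $\mathsf M$ skew-symmetric. The next lemma is proved in the Appendix.

\begin{lemma}\label{flows}
There is a constant $\varrho>1$ with the following property. For every $\varepsilon_0>0$ there is a smooth volume-preserving diffeomorphism $\Psi_0$ of $\R^N$ with $|\Psi_0(e_1)|<1$, where $e_1=(1,0,\dots)$, such that the following holds for $\Psi=\Psi_0$ and for $\Psi=\Psi_0^{-1}$. There are times $\tau_k\to0$ and divergence-free fields $Y_k\in C_c^\infty(\{1/2<|x|<3\varrho\}\times(0,\tau_k/2))$ such that:
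\begin{enumerate}
\item[(a)] the flow $\Phi_k(t)$ of $Y_k$ satisfies $\|\Phi_k(t)-\mathrm{id}\|_{C^3}\le\varepsilon_0$, and $\Phi_k(\tau_k)\to\Psi$ in $C^3$;
\item[(b)] $Y_k(\cdot,t)$ is orthogonal in $L^2$ to the rigid motions, and $Y_k\to0$ uniformly on $\{|x|\ge\varrho\}$;
\item[(c)] $Y_k=\nabla q_k+Y_k^{\rm in}+Y_k^{\rm out}$, where $q_k$, $Y_k^{\rm in}$ and $Y_k^{\rm out}$ are smooth and supported in $\{|x|\le3\varrho\}$, $\{|x|\le5/6\}$ and $\{\varrho\le|x|\le3\varrho\}$ respectively, and $Y_k^{\rm out}\to0$ in $C^2(\R^N\times\R)$.
\end{enumerate}
\end{lemma}

A similarity transfers this construction to any ball $\bB(x_0,a)$, with any point of its boundary in the role of $e_1$. Suppose that such a ball is active and that $\overline{\bB(x_0,3\varrho a)}\subset\Om$. To lighten the notation, we write the argument for $\bB=\bB(0,1)$.

A stress carries no net force or torque, whereas transport changes momentum. We store the difference in $\bB(0,1/2)$, where the flows are at rest. Let $(\rr_i)$ be a basis of the rigid motions, and choose $\sigma_i\in C_c^\infty(\bB(0,1/2))^N$ with $\langle\sigma_i,\rr_j\rangle=\delta_{ij}$. Put
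\[
\Pi g=g-\sum_i\langle g,\rr_i\rangle\sigma_i,\qquad \Pi^*\psi=\psi-\sum_i\langle\psi,\sigma_i\rangle\rr_i .
\]
A field on $\bB$ orthogonal to all $\nabla\cdot R$, $R\in C_c^\infty(\bB)$, is a rigid motion. By the Hahn--Banach theorem,
\begin{equation}\label{balanced}
(P\Pi g,0)\in\cG\quad\text{for every }g\in L^6\text{ supported in }\bB.
\end{equation}

Let $\Phi$ be a volume-preserving diffeomorphism equal to the identity outside $\{1/2<|x|<3\varrho\}$. Write $\Phi_*\psi=(\nabla\Phi\,\psi)\circ\Phi^{-1}$ and
\[
S_\Phi\psi=\psi-\Pi^*\psi+\Phi_*\Pi^*\psi,\qquad
\cT_\Phi(y,u)=\big((S_\Phi^{-1})^*y,\ u\circ\Phi^{-1}\big).
\]
The operator $S_\Phi$ preserves $L^{6/5}_\sigma$ and the domain of $A$ in that space. We have $\Pi^*S_\Phi=\Phi_*\Pi^*$, and hence $S_\Phi S_{\Phi'}=S_{\Phi\circ\Phi'}$. So $\cT_\Phi$ is an isomorphism of $\X$ with inverse $\cT_{\Phi^{-1}}$. A change of variables gives
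\begin{equation}\label{adjS}
(S_\Phi^{-1})^*Pg=Pg+P\Pi(g^\Phi-g),\qquad g^\Phi=(\nabla(\Phi^{-1}))^T\,g\circ\Phi^{-1}.
\end{equation}

If $\|\Phi-\mathrm{id}\|_{C^3}\le\varepsilon_0$ is small, then
\begin{equation}\label{pert}
\|S_\Phi^{-1}AS_\Phi\psi-A\psi\|_{L^{6/5}}\le C\varepsilon_0\|A\psi\|_{L^{6/5}} .
\end{equation}
Indeed, $S_\Phi-\Phi_*$ is $O(\varepsilon_0)$ as an operator from $L^{6/5}$ to $C^2$, and the same holds for $\Phi^{-1}$. Write $AS_\Phi\psi=-\nu\Delta S_\Phi\psi+\nabla\pi$, where $\|\nabla\pi\|\le C\|A\psi\|$. By the chain rule,
\[
S_\Phi^{-1}AS_\Phi\psi=-\nu\Delta\psi+\nabla(\pi\circ\Phi)+O(\varepsilon_0\|A\psi\|).
\]
Applying $P$ gives \eqref{pert}.

\begin{lemma}\label{transport}
In this situation, if $\varepsilon_0$ is small and $\Psi=\Psi_0^{\pm1}$, then $\dd(U_0,\cT_\Psi U_0)=0$ for every $U_0\in\X$.
\end{lemma}

\begin{proof}
After an arbitrarily short free evolution, we may assume that $U_0=(y_0,u_0)$ is $C^1$ on $\overline\Om$. We drop the index $k$ and write $S=S_{\Phi(t)}$. Constants will not depend on $k$.

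\emph{The force.} For $\bullet\in\{\rm in,out\}$ put
\[
g^\bullet=(\partial_t-\nu\Delta)Y^\bullet+\big(\nabla Y^\bullet-(\nabla Y^\bullet)^T\big)y .
\]
Let $(y,u)$ be the maximal solution on $[0,\tau]$ starting from $U_0$, with the force $\Pi g^{\rm in}$ and no scalar source. The maximum principle gives $\|u(t)\|_\infty\le\|u_0\|_\infty+1$ for large $k$. Set $y'=y-Y$ and $L_Yy'=(Y\cdot\nabla)y'+(\nabla Y)^Ty'$. Then
\[
(\partial_t-\nu\Delta)Y+\nabla\cdot(y\otimes y-y'\otimes y')=L_Yy'+g^{\rm in}+g^{\rm out}+\nabla\big((\partial_t-\nu\Delta)q+\tfrac12|Y|^2\big).
\]
The left-hand side and the gradient are compactly supported and orthogonal to the rigid motions, so $\Pi$ leaves them unchanged. Therefore
\begin{equation}\label{yprime}
y'_t+Ay'+P\Pi L_Yy'=P\big(g-\nabla\cdot(y'\otimes y')\big),\qquad g=F(u)-\Pi g^{\rm out}.
\end{equation}
By (b) and (c), $\|g\|_{L^6}\le C(1+\|y'\|_{L^6})$.

\emph{The velocity.} Fix $t$ in the interval of existence; space-time norms refer to $\Om\times(0,t)$. Let $\Theta\in L^{6/5}(0,t;L^{6/5}_\sigma)$ have norm $1$. By maximal regularity \cite{GS} and \eqref{pert}, for small $\varepsilon_0$ the problem
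\[
-\psi_t+S^{-1}AS\psi=\Theta,\qquad\psi(t)=0
\]
has a solution with $\|\psi_t\|_{L^{6/5}}+\|A\psi\|_{L^{6/5}}\le C$. Put $\varphi=S\psi$. Using the parabolic Sobolev embedding, we get
\[
\|A\varphi\|_{L^{6/5}}+\|\nabla\varphi\|_{L^{3/2}}\le C,\qquad\|\varphi\|_{L^{6/5}}\le C\tau .
\]
With $[Y,Y']=(Y\cdot\nabla)Y'-(Y'\cdot\nabla)Y$, we have
\[
\varphi_t=S\psi_t-[Y,\Pi^*\varphi],\qquad\langle\Pi L_Yy',\varphi\rangle=-\langle y',[Y,\Pi^*\varphi]\rangle .
\]
So the terms containing $Y$ cancel when \eqref{yprime} is tested with $\varphi$. Subtracting the equation of $\psi$ tested with $y_0$, we obtain
\[
\int_0^t\langle S^*y'-y_0,\Theta\rangle=\int_0^t\Big(\langle g,\varphi\rangle+\langle y'\otimes y',\nabla\varphi\rangle-\langle(S^{-1})^*y_0,A\varphi\rangle\Big).
\]
By \eqref{adjS}, the fields $(S^{-1})^*y_0$ are bounded in $W^{1,6}$, so they lie in a compact subset of $L^6_\sigma$. For each $\eta>0$ they are within $\eta$ of a finite set of solenoidal test fields. The integral of the last term is thus at most $(C\eta+C_\eta\tau)\tau^{1/6}$ in absolute value, and hence it is $o(\tau^{1/6})$. With $m(t)=\|y'\|_{L^6(\Om\times(0,t))}$, this gives
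\begin{equation}\label{L6}
\|S^*y'-y_0\|_{L^6(\Om\times(0,t))}\le o(\tau^{1/6})+C\tau m(t)+Cm(t)^2 .
\end{equation}
Hence $m\le C\tau^{1/6}+Cm^2$, and $m\le C\tau^{1/6}$ by continuity.

This bound excludes blow-up. Indeed, for fixed $k$, \eqref{smooth} and H\"older's inequality give $\|y(t)\|_{L^6}^6\le C_k+C_k\int_0^t\|y\|_{L^6}^{12}$, and Gronwall's lemma applies. So the solution exists on $[0,\tau]$. By \eqref{L6} there is $t_k\in(\tau/2,\tau)$ with $S^*y'(t_k)\to y_0$ in $L^6$. At that time $Y=0$, so (a) and \eqref{adjS} yield $y(t_k)\to(S_\Psi^{-1})^*y_0$.

\emph{The scalars.} Put $\hat u=u\circ\Phi$, $\hat y=(\Phi^{-1})_*y'$ and $\mathsf a=(\nabla\Phi^T\nabla\Phi)^{-1}$. The function $\hat u_j-u_{0,j}$ has zero initial and boundary values, and
\[
\big(\partial_t-d_j\nabla\cdot\mathsf a\nabla\big)(\hat u_j-u_{0,j})=\nabla\cdot\big(d_j\mathsf a\nabla u_{0,j}-\hat u_j\hat y\big)+f_j(\hat u).
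\]
The matrix $\mathsf a$ is uniformly elliptic. The field under the divergence and $f_j(\hat u)$ are $O(\tau^{1/6})$ in $L^6(\Om\times(0,\tau))$. Since $6>N+2$, the $L^\infty$ estimate for equations with measurable coefficients \cite[Chapter III, \S7]{LSU} gives $\|\hat u-u_0\|_\infty\le C\tau^{1/6}$.

Thus $U(t_k)\to\cT_\Psi U_0$. By \eqref{balanced} and Lemma~\ref{split}, $\dd(U_0,U(t_k))\le t_k\to0$.
\end{proof}

We can now finish the proof of Theorem~\ref{T1}. Let $\omega_*$ be the union of all active sets, and suppose that $\omega_*\ne\Om$. Since $\Om$ is connected, $\partial\omega_*$ meets $\Om$. Choose $x_0\in\omega_*$ very close to a point of $\partial\omega_*\cap\Om$, and put $a=\dist(x_0,\partial\omega_*)$. Then $\bB(x_0,a)$ is active, $\overline{\bB(x_0,3\varrho a)}\subset\Om$, and some point of $\partial\bB(x_0,a)$ is not in $\omega_*$. As above, call this ball $\bB$ and this point $e_1$.

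Let $\omega$ be a neighborhood of $e_1$ with $\Psi_0(\omega)\subset\bB$, and let $G=(P\nabla\cdot R,\nabla\cdot Q)$ with $R,Q\in C_c^\infty(\omega)$. By \eqref{adjS},
\[
\cT_{\Psi_0}G=\big(P\Pi(\nabla\cdot R)^{\Psi_0},\ (\nabla\cdot Q)\circ\Psi_0^{-1}\big).
\]
The second component has mean zero and compact support in $\bB$, so it is the divergence of a flux in $C_c^\infty(\bB)$. Together with \eqref{balanced}, this shows that $\cT_{\Psi_0}G\in\cG$. By Lemma~\ref{transport}, $\dd$ vanishes on each step of the chain
\[
U\ \longrightarrow\ \cT_{\Psi_0}U\ \longrightarrow\ \cT_{\Psi_0}(U+G)\ \longrightarrow\ U+G .
\]
So $\omega$ is active, which is a contradiction. Hence $\Om$ is active.

Next, let $G\in\X$ be smooth with compact support. Integrating along coordinate directions, write $G=(\nabla\cdot R,\nabla\cdot Q)$ with $R$ diagonal and $R,Q$ bounded in $\Om$. For small $t$, the solution $U$ with the constant source $G/t$ exists on $[0,t]$, and $U(t)\to U_0+G$ as $t\to0$. Approximate $R$ and $Q$ in $L^6$ by elements of $C_c^\infty(\Om)$. Then \eqref{smooth}, stability and Lemma~\ref{split} give $\dd(U_0,U(t))\le t$. So $G\in\cG$, and $\cG=\X$ by density.

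It remains to arrive at the prescribed time. Choose $\eta',t'>0$ such that free solutions starting within $\eta'$ of $U_1$ stay within $\eta$ of $U_1$ during a time $t'$. Steer the state to within $\eta'$ of $U_1$, using less than the remaining time. Then let it evolve freely for a time $t'$, or until $T$ if this comes first. After finitely many repetitions the time $T$ is reached. \qed

\section{Proof of Theorem~\ref{T2}}\label{S4}

Assume \eqref{kalman} and \eqref{analytic}. Fix a trajectory $\overline U$ and balls $\omega\Subset\omega'\Subset\cO$. Put $\Gamma=F'(\overline u)$, $\Lambda=f'(\overline u)$ and $\cL V=V_t-\bA V-\cN'(\overline U)V$. The adjoint system, for $Z=(\varphi,\zeta)$, is
\begin{equation}\label{adj}
\left\{
\begin{array}{l}
-\varphi_t-\nu\Delta\varphi-2(\nabla^s\varphi)\overline y+\sum_j\zeta_j\nabla\overline u_j+\nabla\pi=0,\qquad\nabla\cdot\varphi=0,\\[2pt]
-\zeta_t-D\Delta\zeta-(\overline y\cdot\nabla)\zeta=\Gamma^T\varphi+\Lambda^T\zeta,\qquad Z|_{\partial\Om}=0,
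\end{array}\right.
\end{equation}
where $\nabla^s\varphi=\frac12(\nabla\varphi+\nabla\varphi^T)$. The observation dual to control by stresses and fluxes is
\[
\cC Z=(\nabla^s\varphi,\nabla\zeta).
\]
Observations of this kind were treated for a Fokker--Planck equation in \cite{DL} and for the linearized Navier--Stokes system in \cite{HLZZ}. The difficulty here is that $\cC$ does not see rigid motions and constants, while the couplings $\Gamma$ and $\Lambda$ do. The following lemma, proved in the Appendix, deals with this. It is the only place where analyticity is used.

\begin{lemma}\label{finite}
There are a compact interval $J\subset(0,T)$ of positive length and a constant $C$ such that
\[
\|a+\Gamma^T\rr+\Lambda^Tb\|_{L^2(\Om)}\le C\|a+\Gamma^T\rr+\Lambda^Tb\|_{L^2(\omega)}
\]
for all $t\in J$, all $a,b\in\R^n$ and all rigid motions $\rr$.
\end{lemma}

We also need the classical Carleman inequality \cite{FI}, \cite[Lemma 1.3]{FCG}, in the following form. There is a positive function $\beta\in C^2(\overline\Om)$, equal to a constant $\beta_*$ on $\partial\Om$, such that $\beta_*-\beta$ is comparable to $\dist(\cdot,\partial\Om)$ and the following holds. Let $I_1=(t_*-h,t_*+h)$ with $h\le1$, let $s\ge C/h$, and put $\rho(t)=s/(1-h^{-2}(t-t_*)^2)$. If $\mathcal P$ is one of $\Delta$, $\partial_t+\nu\Delta$, $\partial_t+d_j\Delta$, and $g$ is smooth and vanishes near $\partial\Om$, then
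\begin{equation}\label{carl}
\iint_{\Om\times I_1}e^{-2\rho\beta}\big(\rho^3|g|^2+\rho|\nabla g|^2\big)\le C\iint_{\Om\times I_1}e^{-2\rho\beta}|\mathcal Pg|^2+C\iint_{\omega\times I_1}e^{-2\rho\beta}\rho^3|g|^2 .
\end{equation}

In what follows, $\ell$ is a large parameter and
\[
L=\ell^7,\qquad\tau=1/\ell,\qquad[t_0,t_0+\tau]\subset J,\qquad I=(t_0+\tau/8,\,t_0+3\tau/8).
\]
Constants do not depend on $\ell$ or $t_0$.

\begin{proposition}\label{obs}
Let $Z$ be a smooth solution of \eqref{adj} on $[t_0,t_0+\tau/2]$, and put $\cE=\nu\|\nabla\varphi\|_{L^2}^2+\sum_jd_j\|\nabla\zeta_j\|_{L^2}^2$. For $\ell$ large, and with $C_1$ independent of $Z$,
\[
\cE(t_0)^{1/2}\le e^{C_1L}\|\cC Z\|_{H^3(\omega\times I)}+e^{-2L}\cE(t_0+\tau/2)^{1/2}.
\]
\end{proposition}

\begin{proof}
We may assume that $\cE(t_0)>e^{-4L}\cE(t_0+\tau/2)$. Write $\mathsf o=\|\cC Z\|_{H^3(\omega\times I)}$.

\emph{Choice of a time.} Put $\kappa=\|\bA Z\|_{L^2}^2/\cE$. Since $\|Z_t+\bA Z\|_{L^2}\le C\cE^{1/2}$, the function $\cE$ stays positive and
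\[
\kappa-C\le(\log\cE)'\le3\kappa+C .
\]
Hence $\int_{t_0}^{t_0+\tau/2}\kappa\le C\ell^7$. By Fubini's theorem, there is $t_*$ in the middle half of $I$ such that the mean values of $\kappa$ on both intervals
\[
I_1=(t_*-\ell^{-6},t_*+\ell^{-6}),\qquad I_2=(t_*-\ell^{-10},t_*+\ell^{-10})
\]
are at most $C\ell^8$. Put $\cE_*=\cE(t_*)$. Then $\cE$ is comparable to $\cE_*$ on $I_2$, and
\begin{equation}\label{upper}
\int_{I_1}\|Z\|_{H^2}^2\le e^{C\ell^2}\cE_* .
\end{equation}

Let $\Om_a=\{x\in\Om:\dist(x,\partial\Om)>a\}$. The trace inequality on parallel surfaces gives $\|g\|_{L^2(\Om\setminus\Om_a)}^2\le Ca\|g\|_{L^2}\|g\|_{H^1}$. By Korn's inequality,
\[
\cE\le C\|\cC Z\|_{L^2(\Om_a)}^2+Ca\,\kappa^{1/2}\cE .
\]
Take $a=c\ell^{-4}$ with $c$ small and integrate over $I_2$. The last term is absorbed, and we get
\begin{equation}\label{lower}
\ell^{-10}\cE_*\le C\iint_{\Om_a\times I_2}|\cC Z|^2 .
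\end{equation}

\emph{Removal of the unobserved part.} Let $\rr(t)$ and $b(t)$ be the $L^2(\omega)$-orthogonal projections of $\varphi(t)$ on the rigid motions and of $\zeta(t)$ on the constants. Put $\tilde\varphi=\varphi-\rr$ and $\tilde\zeta=\zeta-b$. The inequalities of Korn and Poincar\'e give $\|(\tilde\varphi,\tilde\zeta)\|_{H^3(\omega\times I)}\le C\mathsf o$. With $\varpi=\curl\tilde\varphi$, system \eqref{adj} implies
\begin{align*}
\Delta\tilde\varphi+\curl\varpi&=0,\\
\varpi_t+\nu\Delta\varpi+\curl\Big(2(\nabla^s\tilde\varphi)\overline y-\sum_j\tilde\zeta_j\nabla\overline u_j\Big)&=-\curl\rr_t,\\
\tilde\zeta_t+D\Delta\tilde\zeta+(\overline y\cdot\nabla)\tilde\zeta+\Gamma^T\tilde\varphi+\Lambda^T\tilde\zeta&=-(b_t+\Gamma^T\rr+\Lambda^Tb).
\end{align*}
Call $E$ the vector of right-hand sides. The equations themselves show that $\|E\|_{L^2(\omega\times I)}\le C\mathsf o$. Since $\curl\rr_t$ is constant in $x$, Lemma~\ref{finite} gives $\|E\|_{L^2(\Om\times I)}\le C\mathsf o$. Moreover, $\curl(2(\nabla^s\tilde\varphi)\overline y)=(\overline y\cdot\nabla)\varpi+O(|\nabla\tilde\varphi|)$. Thus $\Theta=(\tilde\varphi,\varpi,\tilde\zeta)$ satisfies
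\[
|\mathcal P\Theta|\le C(|\Theta|+|\nabla\Theta|)+|E|,\qquad\mathcal P=\operatorname{diag}(\Delta,\ \partial_t+\nu\Delta,\ \partial_t+D\Delta).
\]
Note also that $|\cC Z|\le|\nabla\Theta|$ and $\|\Theta\|_{H^1}\le C\|Z\|_{H^2}$.

\emph{The Carleman inequality.} Take $h=\ell^{-6}$ and $s=L$. Let $\chi(x)$ vanish outside $\Om_{1/s}$ and equal $1$ on $\Om_{2/s}$, with $|\nabla^j\chi|\le Cs^j$. Apply \eqref{carl} to the components of $\chi\Theta$ and add. For large $\ell$, the terms in $\chi\Theta$ and $\nabla(\chi\Theta)$ are absorbed. The terms containing derivatives of $\chi$ are supported where $e^{-2\rho\beta}\le Ce^{-2s\beta_*}$. On $\Om_a\times I_2$ we have $\chi=1$ and $\rho\le s+1$, so that $e^{-2\rho\beta}\ge c\,e^{-2s\beta_*+c\ell^3}$. Using \eqref{upper} and \eqref{lower}, we find
\[
e^{-2s\beta_*+c\ell^3}\ell^{-10}\cE_*\le C\mathsf o^2+Cs^4e^{-2s\beta_*+C\ell^2}\cE_* .
\]
For large $\ell$ the last term is absorbed. Since $\cE(t_0)\le C\cE_*$, the proof is complete.
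\end{proof}

Consider now solutions of \eqref{adj} with final data in $\X^*$ at time $t_0+\tau$, defined by duality. Parabolic smoothing gives, for every $m$,
\begin{equation}\label{adjsmooth}
\|Z\|_{C^m(\overline\Om\times[t_0,t_0+\tau/2])}\le C_m\ell^{C_m}\|Z(t_0+\tau)\|_{\X^*}.
\end{equation}
In the next lemma it is essential that $C_2$ does not depend on $K$.

\begin{lemma}\label{linear}
There is $C_2\ge1$ with the following property. Let $K$ be given and let $\ell$ be large, depending on $K$. For every $V_0$ with $\|V_0\|_\X\le1$, there are $R,Q\in C_c^\infty(\omega'\times(t_0+\tau/16,t_0+7\tau/16))$, with $C^{K+3}$ norms at most $e^{C_2L}$, such that the solution of
\[
\cL V=(\nabla\cdot R,\nabla\cdot Q),\qquad V(t_0)=V_0
\]
satisfies $\|V(t_0+\tau)\|_\X\le2e^{-L}$.
\end{lemma}

\begin{proof}
Let $\chi_0$ be a cutoff supported in the indicated cylinder and equal to $1$ on $\omega\times I$, with derivatives bounded by powers of $\ell$. Put $K'=K+6$, and let $\|Z(t_0+\tau)\|_{\X^*}\le1$. Interpolation in $\R^{N+1}$ and \eqref{adjsmooth} give
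\[
\|\chi_0\cC Z\|_{H^3}\le\|\chi_0\cC Z\|_{H^{-K'}}^{1/2}\|\chi_0\cC Z\|_{H^{K'+6}}^{1/2}\le C_K\ell^{C_K}\|\chi_0\cC Z\|_{H^{-K'}}^{1/2}.
\]
By Proposition~\ref{obs} and Young's inequality, for large $\ell$,
\[
\|Z(t_0)\|_{\X^*}\le H_0\|\chi_0\cC Z\|_{H^{-K'}}+e^{-L},\qquad H_0=e^{(2C_1+2)L}.
\]
Consider the pairs $(R,Q)=\chi_0\Theta$, with $\Theta$ smooth and $\|\Theta\|_{H^{K'}}\le H_0$. The corresponding final states form a convex subset of $\X$, and
\[
\langle V(t_0+\tau),Z(t_0+\tau)\rangle=\langle V_0,Z(t_0)\rangle-\iint\Theta\cdot\chi_0\cC Z .
\]
By the Hahn--Banach theorem, the distance from this set to the origin is
\[
\sup_Z\big(\langle V_0,Z(t_0)\rangle-H_0\|\chi_0\cC Z\|_{H^{-K'}}\big)\le e^{-L}.
\]
Since $H^{K'}\subset C^{K+3}$, we can take $C_2=2C_1+3$.
\end{proof}

We now produce these stresses and fluxes with the actual controls.

\begin{lemma}\label{step}
For every integer $j\ge1$ there are $\alpha,\delta_j>0$ with the following property. Let $0<\delta\le\delta_j$, $\tau=(\alpha\log(1/\delta))^{-1/7}$ and $[t_0,t_0+\tau]\subset J$. If $\|(U-\overline U)(t_0)\|_\X\le\delta$, then some control in $C_c^\infty(\cO\times(t_0,t_0+\tau))$, with $C^j$ norm at most $\delta^{1/4}$, gives
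\[
\sup_{[t_0,t_0+\tau]}\|U-\overline U\|_\X\le\delta^{1/4},\qquad\|(U-\overline U)(t_0+\tau)\|_\X\le\delta^{1+\alpha/2}.
\]
Its spatial support lies in a fixed compact subset of $\cO$.
\end{lemma}

\begin{proof}
Set
\[
\alpha=\frac1{192\,C_2(2j+3)},\quad K=4+8(2j+3),\quad L=\alpha\log\frac1\delta,\quad H=e^{C_2L},\quad M=H^2,\quad\lambda=M^{12}.
\]
Then $\lambda^{2j+3}=\delta^{-1/8}$ and $\lambda^{4-K}=\delta$. Apply Lemma~\ref{linear} to $V_0=\delta^{-1}(U-\overline U)(t_0)$, and call $V$ the resulting solution. Then apply Proposition~\ref{waves} to $R$ and $Q$, with a cutoff $\chi$ supported in $\cO\times(t_0,t_0+\tau/2)$ whose derivatives are bounded by powers of $\ell$. We use the control $\delta^{1/2}(v,w)$. Its $C^j$ norm is at most $C\delta^{1/2}\lambda^{2j+3}\le\delta^{1/4}$.

Let $V_1$ solve $\cL V_1=(ve,Bw)$ with $V_1(t_0)=0$. By \eqref{w1} and \eqref{w2}, $\cL(V_1-W)$ is an oscillating sum with amplitudes $O(\lambda M^4)$ in $C^3$. So \eqref{oscest} and Gronwall's lemma give
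\[
\sup\|V_1-W\|_\X\le CM^4\lambda^{-1/2}=CM^{-2},\qquad\sup\|V_1\|_\X\le CM .
\]
At the final time $V_1$ is much smaller. Indeed, $\langle V_1(t_0+\tau),Z(t_0+\tau)\rangle=\iint(ve\cdot\varphi+Bw\cdot\zeta)$. Integrating by parts $K$ times in $x$ and using \eqref{adjsmooth}, we get
\[
\|V_1(t_0+\tau)\|_\X\le C\ell^{C}M^4\lambda^{2-K}\le\delta .
\]

Let $\mathcal Q$ be the quadratic part of $\cN$ at $\overline U$:
\[
\mathcal Q(\xi,z)=\big(\tfrac12F''(\overline u)(z,z)-\nabla\cdot(\xi\otimes\xi),\ \tfrac12f''(\overline u)(z,z)-\nabla\cdot(z\otimes\xi)\big).
\]
Let $V_2$ solve $\cL V_2=\mathcal Q(V_1)$ with $V_2(t_0)=V_0$. Then $\sup\|V_2\|_\X\le CM^2$. By \eqref{smooth}, $\cD(\mathcal Q(V_1)-\mathcal Q(W))=O(M^{-1})$. By \eqref{w1}, \eqref{w3} and \eqref{oscest},
\[
\cD\big(\mathcal Q(W)-(\nabla\cdot R,\nabla\cdot Q)\big)=O\big(H^2M^{-2}+M^4\lambda^{-1/2}\big)=O(M^{-1}).
\]
Here $\cD$ starts at $t_0$. Hence $V_2=V+O(M^{-1})$, and $\|V_2(t_0+\tau)\|_\X\le Ce^{-L}=C\delta^\alpha$.

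By Taylor's formula, $\overline U+\delta^{1/2}V_1+\delta V_2$ satisfies the integral equation of the controlled system up to $O(\delta^{3/2}M^4)=O(\delta^{11/8})$. By stability, $U$ exists on the whole interval and differs from this function by $O(\delta^{11/8})$. This gives the first estimate. At the final time,
\[
\|(U-\overline U)(t_0+\tau)\|_\X\le\delta^{3/2}+C\delta^{1+\alpha}+C\delta^{11/8}\le\delta^{1+\alpha/2}.\qedhere
\]
\end{proof}

We can now prove Theorem~\ref{T2}. When Lemma~\ref{step} is iterated with a fixed $j$, the numbers $\log(1/\delta)$ grow geometrically, so the lengths $\tau$ form a geometric series. Reduce the $\delta_j$ so that they decrease to $0$ and so that, starting from any $\delta\le\delta_j$, the sum of this series is less than $2^{-j}|J|$.

By Theorem~\ref{T1}, we can achieve $\|U-\overline U\|_\X\le\delta_1$ at the left end of $J$. Iterate Lemma~\ref{step} with $j=1$ until the bound is below $\delta_2$, then with $j=2$ until it is below $\delta_3$, and so on. The intervals accumulate at a time $t_\infty\in J$. As $t\to t_\infty$, $U-\overline U$ and all derivatives of the controls tend to zero. Extended by zero, the controls belong to $C_c^\infty(\cO\times(0,T))$, and $U=\overline U$ on $[t_\infty,T]$.

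Conversely, suppose that \eqref{kalman} fails. The orthogonal complement of the range of the Kalman matrix is invariant under $D$, so there is $a\ne0$ with $Da=da$ and $B^Ta=0$. If $f=0$, then $a\cdot u$ solves $(\partial_t-d\Delta+y\cdot\nabla)(a\cdot u)=0$. For $U_0=0$ it vanishes identically, whatever the controls. If also $F=0$, and $(\lambda_1,\phi_1)$ is the first Dirichlet eigenpair of $-\Delta$, then $(0,e^{-d\lambda_1t}\phi_1a)$ is a trajectory. It can be neither reached nor approached from $U_0=0$. \qed

\section{Proof of Theorem~\ref{T3}}\label{S5}

Let $(v,w)$ be given by Theorem~\ref{T1} or~\ref{T2}, with solution $(y,\theta,\mathbf c)$. Put $\tilde\theta=\theta+v$ and
\[
\tilde w_1=w_1+v_t-d_1\Delta v+y\cdot\nabla v+f_1(\theta,\mathbf c)-f_1(\theta+v,\mathbf c).
\]
The solution is smooth for $t>0$, so $\tilde w_1\in C_c^\infty(\cO\times(0,T))$. By \eqref{heater}, $F(\tilde\theta,\mathbf c)=F(\theta,\mathbf c)+ve$, and the equations for $\mathbf c$ are unchanged. Hence $(y,\tilde\theta,\mathbf c)$ solves \eqref{sys} with no force and with the sources $(\tilde w_1,w_2,\dots,w_r)$. It has the same values as $(y,\theta,\mathbf c)$ at $t=0$ and $t=T$. For the last assertion, take $B'=(1,\dots,1)^T$. \qed

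\section{Final comments and questions}\label{S6}

\subsection{Failure of the linear test}
Take $n=2$, $D=\operatorname{diag}(1,2)$, $B=(1,1)^T$, $F=0$ and $f(u)=(0,\lambda_1u_2)$, with $(\lambda_1,\phi_1)$ as above. For the system linearized at zero, $m=\int_\Om(u_1-u_2)\phi_1$ satisfies $m'=-\lambda_1m$ for all controls. So this linear system is not even approximately controllable, although Theorem~\ref{T2} applies to the nonlinear one.

\subsection{Laws that are not analytic}
The proof of Theorem~\ref{T2} works for $F,f\in C^\infty$ along any trajectory for which the conclusion of Lemma~\ref{finite} holds. This is the case when $\overline u=0$, since $\Gamma$ and $\Lambda$ are then constant. In particular, under \eqref{kalman} the system is globally null controllable in any time for all smooth $F$ and $f$ that vanish at the origin. We do not know whether analyticity can be removed for general trajectories.

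\subsection{Fewer controls}
Condition \eqref{kalman} is necessary for a result valid for all reactions. For a particular $f$, the reactions may supply the missing couplings, and we have not characterized when they do. Likewise, the force cannot be dropped for all $F$, as the case $F=0$ shows. Our results do not settle the question of a single scalar control raised in \cite[Section 6.1]{FCS}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{flows}}

\emph{Multipoles.} Put $\gamma=(x_1+ix_2)/|x|^2$ and $h_j=|x|^{2-N}\gamma^j$ for $j\ge1$. The function $h_j$ is the Kelvin transform of $(x_1+ix_2)^j$. It is harmonic for $x\ne0$ and homogeneous of degree $2-N-j$. Let $\chi$ be a radial cutoff supported in $\{1/2<|x|<3\varrho\}$ and equal to $1$ on $\{2/3\le|x|\le2\varrho\}$. Define
\[
\Xi_j=\nabla\cdot\big(\chi\,(x\otimes\nabla h_j-\nabla h_j\otimes x)\big).
\]
This field is divergence-free, and by Euler's identity it equals $j\nabla h_j$ where $\chi=1$. It is orthogonal to the rigid motions, because $\int\chi\,(x_a\partial_b-x_b\partial_a)h_j=0$ for radial $\chi$.

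The field $\Xi_j$ is $\gamma^{j-2}$ times a polynomial in $j$ of degree at most $2$, whose coefficients are fixed smooth compactly supported fields. Put $s=|\gamma|^2$, so that $0\le s\le4$ on $\supp\chi$. Then
\begin{equation}\label{bj}
b_j:=[\Re\Xi_j,\Re\Xi_{j+1}]+[\Im\Xi_j,\Im\Xi_{j+1}]=\Re[\Xi_j,\overline{\Xi_{j+1}}]=s^{j-3}\sum_{m=0}^5j^mE_m,
\end{equation}
where the $E_m$ are fixed smooth compactly supported fields. By homogeneity, $x\cdot[\nabla h_1,\nabla\overline{h_2}]=-\nabla h_1\cdot\nabla\overline{h_2}$. Since $\nabla h_j(e_1)=(2-N-j)e_1+ij\,e_2$, we obtain
\begin{equation}\label{inward}
e_1\cdot b_1(e_1)=-2\big(N(N-1)+2\big)<0 .
\end{equation}

\emph{A drift made of multipoles of high order.} Choose $g\in C^\infty([0,4])$ with $g=0$ on $[0,1/2]$ and $g(s)=s$ near $s=1$. Its Bernstein polynomials
\[
g_k(s)=\sum_{m=0}^kg\Big(\frac{4m}k\Big)\binom km\Big(\frac s4\Big)^m\Big(1-\frac s4\Big)^{k-m}=\sum_{k/8\le j\le k}a_{jk}s^j
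\]
converge to $g$ with all their derivatives, and $\sum_j|a_{jk}|\le C2^k$. Division by $s^3$ is continuous from $C^{m+3}$ to $C^m$ on functions that vanish to third order at $0$. So \eqref{bj} gives, in $C^\infty$,
\[
b^{(k)}:=\sum_ja_{jk}b_j=\sum_ms^{-3}\big((s\partial_s)^mg_k\big)E_m\ \longrightarrow\ b:=\sum_ms^{-3}\big((s\partial_s)^mg\big)E_m .
\]
The field $b$ is divergence-free and equals $b_1$ near $e_1$. Let $\Psi_0$ be its flow at a small time $t_0>0$. By \eqref{inward}, $|\Psi_0(e_1)|<1$. We may also assume that the flow of $b$ stays within $\varepsilon_0/2$ of the identity in $C^3$ for $|t|\le t_0$. We treat $\Psi=\Psi_0$; for the inverse, replace $g$ by $-g$.

\emph{Oscillations.} We realize the brackets by oscillations, as in \cite{Liu}. Enumerate the pairs $(\Re\Xi_j,a_{jk}\Re\Xi_{j+1})$ and $(\Im\Xi_j,a_{jk}\Im\Xi_{j+1})$, $k/8\le j\le k$, as $(\Upsilon_l,\Upsilon_l')$ with $l=1,2,\dots$ Set
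\[
\Upsilon(x,\vartheta)=\sum_l\Big(\Upsilon_l(x)\cos l\vartheta+\frac l\pi\Upsilon_l'(x)\sin l\vartheta\Big).
\]
This field has mean zero in $\vartheta$, and
\[
\int_0^{2\pi}\!\!\int_0^\vartheta\big(\Upsilon(\vartheta')\cdot\nabla\big)\Upsilon(\vartheta)\,d\vartheta'\,d\vartheta=\sum_l[\Upsilon_l,\Upsilon_l']=b^{(k)}.
\]
Since $|\gamma|\le1/|x|$, for every $m$ we have
\begin{equation}\label{size}
\|\Upsilon\|_{C^m}\le C5^k,\qquad\|\Upsilon\|_{C^m(\{|x|\ge\varrho\})}\le C5^k\varrho^{-k/8},
\end{equation}
where $C$ depends on $m$ and $\varrho$, but not on $k$.

Put $\varepsilon=5^{-4k}$. During one period, the flow of $dx/d\vartheta=\varepsilon\Upsilon$ is $\mathrm{id}+O(\varepsilon5^k)$ in $C^4$. By Picard iteration, at the end of the period it equals
\[
\mathrm{id}+\varepsilon^2b^{(k)}+O(\varepsilon^35^{3k})=\mathrm{id}+\varepsilon^2\big(b+o(1)\big)\quad\text{in }C^4 .
\]
Its first $n_k=\lfloor t_0\varepsilon^{-2}\rfloor$ iterates thus form a consistent Euler scheme for $b$. By the discrete Gronwall lemma, they approximate the flow of $b$ on $[0,t_0]$, uniformly in $C^3$.

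Let $\tau_k=5^{-k}$. Let $\vartheta_0$ be smooth and nondecreasing from $0$ to $1$, with $\supp\vartheta_0'\subset(0,1/2)$. Define
\[
\vartheta_k(t)=2\pi n_k\vartheta_0(t/\tau_k),\qquad Y_k(x,t)=\varepsilon\vartheta_k'(t)\,\Upsilon(x,\vartheta_k(t)).
\]
Then (a) holds for large $k$, and $Y_k$ is orthogonal to the rigid motions.

On $\{2/3\le|x|\le2\varrho\}$ we have $Y_k=\nabla\tilde q_k$, where $\tilde q_k$ is the corresponding combination of the real and imaginary parts of the $jh_j$. Let $q_k$ be $\tilde q_k$ multiplied by a fixed cutoff, supported in this annulus and equal to $1$ near $\{5/6\le|x|\le\varrho\}$. Then $Y_k-\nabla q_k$ splits into two parts with the supports required in (c). The first three derivatives of $\vartheta_k$ satisfy $|\vartheta_k^{(m)}|\le C5^{9mk}$. By \eqref{size} and the same bound for the potentials, the $C^2$ norms of $Y_k$ and $\nabla q_k$ on $\{|x|\ge\varrho\}\times\R$ are at most $C5^{28k}\varrho^{-k/8}$. They tend to zero if $\varrho=5^{240}$. This proves (b) and (c). \qed

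\subsection{Proof of Lemma~\ref{finite}}

We first show that $\overline u(\cdot,t)$ is real-analytic in $\Om$ for $0<t<T$, by the parameter method of \cite{EPS}. Fix $x_*\in\Om$ and $0<t_1<t_*<t_2<T$. Take $\chi\in C_c^\infty(\Om\times(t_1,t_2))$ with $\chi(x_*,t_*)=1$. For small $a\in\R^N$ put $\Phi_a(x,t)=x+\chi(x,t)a$ and
\[
U_a=\big(\det(\nabla\Phi_a)\,(\nabla\Phi_a)^{-1}\,\overline y\circ\Phi_a,\ \ \overline u\circ\Phi_a\big).
\]
Let $\mathbb W$ be the space of pairs in $W^{2,1}_6(\Om\times(t_1,t_2))$ that vanish on $\partial\Om$ and at $t_1$, and whose first component is divergence-free. By the Piola identity, $U_a\in\overline U+\mathbb W$. The map $a\mapsto U_a$ is continuous, since $\overline U$ is smooth.

Compose the equations of $\overline U$ with $\Phi_a$. Multiply the momentum equation by $(\nabla\Phi_a)^T$, so that the pressure term is again a gradient, and apply $P$. We obtain an equation $\mathcal F(a,U_a)=0$, where $\mathcal F$ takes values in $L^6(t_1,t_2;L^6_\sigma\times(L^6)^n)$ and has coefficients analytic in $a$. Since $6>N+2$, elements of $\mathbb W$ and their spatial gradients are continuous. So $\mathcal F$ is real-analytic by \eqref{analytic}. Its differential in $U$ at $(0,\overline U)$ is $\cL$, which is an isomorphism from $\mathbb W$ onto that space by maximal regularity. By the analytic implicit function theorem, $a\mapsto U_a$ is analytic near $0$. Evaluating at $(x_*,t_*)$, we see that $a\mapsto\overline u(x_*+a,t_*)$ is analytic.

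Now consider the linear map $E(t):(a,\rr,b)\mapsto a+\Gamma^T\rr+\Lambda^Tb$, from a finite-dimensional space to $L^2(\Om)^n$. It is continuous in $t\in(0,T)$. Choose $t_*$ at which its rank is maximal, and a complement $\mathcal Y$ of $\ker E(t_*)$. The range of $E(t_*)$ consists of analytic functions, so $E(t_*)$ followed by restriction to $\omega$ is injective on $\mathcal Y$. For $t$ in a small interval $J$ around $t_*$, we therefore have
\[
\|E(t)\mathsf y\|_{L^2(\Om)}\le C|\mathsf y|\le C'\|E(t)\mathsf y\|_{L^2(\omega)}\qquad(\mathsf y\in\mathcal Y).
\]
By maximality of the rank, $E(t)\mathcal Y$ is the whole range of $E(t)$. This proves the lemma. \qed

\end{document}
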